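\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\oW}{\overline W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Jo}{J_{\mathrm{opt}}}
\newcommand{\tm}{\theta_{\max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
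\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Graphon Games with Interventions on an Unobserved Network:\\ A Phase Transition at Time $\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planner who intervenes in a dynamic $N$-player network game without observing the network or the players' positions in it. The planner perturbs incentives under a quadratic budget per unit of time and sees the equilibrium actions in Gaussian white noise of intensity $\sigma$. The players take the intervention as given. They have scalar actions and a known smooth running utility, whose best response is contractive in the local aggregate and has slopes bounded away from zero.

For networks sampled from an arbitrary graphon $W$, we find the limit of the planner's value on both sides of the time scale $\log N$. If the horizon $T$ diverges but stays below a small multiple of $\log N$, the limit is the optimal welfare of another graphon, the quotient of $W$ under colour refinement. If $T/\log N\to\infty$, it is the optimal welfare of $W$. Indeed, one adaptive policy estimates every network to accuracy $\eps$ in normalized operator norm in time $\operatorname{poly}(1/\eps)\log N$. Non-adaptive experiments of length $o(N)$ cannot beat the quotient.

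In the linear-quadratic game, a welfare loss of order $\sigma\sqrt{\log N/T}$ is attainable for every symmetric interaction matrix of norm at most one, sparse or dense. This rate is minimax optimal for strategic substitutes. For substitutes on a regular graphon whose dominant nontrivial eigenvalue is negative, with identical standalone returns and individual interventions capped at $\log N$, we determine the exact constant of the transition.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A15, 91A43, 93E35
\item[Keywords:] graphon games, targeted interventions, unknown network, adaptive experiments, fractional isomorphism, cutoff
\end{description}

\section{Introduction}

In a network game, a change in one player's incentives spreads to her neighbours and then to theirs. A planner with a limited budget should therefore decide whom to target by looking at the network. For linear-quadratic games, Galeotti, Golub and Goyal \cite{GGG} showed that the optimal intervention is governed by the eigenvectors of the adjacency matrix. With a large budget it follows the top eigenvector under strategic complements and the bottom eigenvector under strategic substitutes.

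Planners seldom have this matrix. Parise and Ozdaglar \cite{PO} proposed to replace it by a graphon $W$, the statistical model from which the network is drawn \cite{Lov}, and proved that interventions designed for $W$ are asymptotically optimal. Neuman and Tuschmann \cite{NT} carried this programme over to dynamic stochastic games, and they single out the cost and confidentiality of network data as a main obstacle to intervention. A graphon intervention, however, is a function of a player's latent label $x\in[0,1]$. To apply it the planner must know who has which label, and this is itself network data. Other approaches require an observed network \cite{KN}, a noisy measurement of the whole interaction matrix \cite{GGGTT}, or polls of agents along random walks in the network \cite{ZPA}.

The dynamic setting of \cite{NT} offers a source of information that a static model lacks: the planner can watch the players react and adjust the intervention. Feedback has been used to steer network games to a social optimum under limited knowledge \cite{SCM}. Adaptive targeting under unknown interference has recently been studied in outcome models without strategic interaction \cite{GLV,WBBR}; in \cite{WBBR} the objective is linear and each individual is affected by few others. In a graphon game each of the $N^2$ links has weight at most $1/N$, so none is individually detectable on short horizons. Moreover, welfare is not concave in the intervention, so a local search may stop far from the optimum.

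In this paper we determine how much of the optimal welfare can be attained from observed behaviour alone, and how long this takes. We work with the running utilities of \cite[Example 2.2(i)]{NT}, under the smoothness, contraction and responsiveness conditions of Assumption~\ref{ass:f}. The planner has a budget $b$ per unit of time and observes actions in white noise of intensity $\sigma$. Our contributions are the following.

\textbf{Two graphon limits for the planner's problem.}
Every graphon $W$ has a quotient $\oW$, obtained by merging the players whom colour refinement cannot tell apart. Theorem~\ref{thm:main} shows that the planner's value converges to the optimal welfare of $\oW$ when $1\ll T\le c\log N$, and to that of $W$ when $T\gg\log N$. No regularity of $W$ and no concavity of welfare are assumed. The two values can differ, and then the limits $N\to\infty$ and $T\to\infty$ do not commute. In particular, for a planner without labels and with a long but fixed horizon, the relevant continuum model is $\oW$, even if $W$ is known exactly. Without feedback, the bound given by $\oW$ persists for all $T=o(N)$.

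\textbf{Learning an arbitrary network through a nonlinear game.}
Theorem~\ref{thm:learn} gives one policy which, for every network, estimates the normalized adjacency matrix to accuracy $\eps$ in operator norm in time $\operatorname{poly}(1/\eps)\log N$. It needs no graphon, sparsity, rank or spectral gap assumption. The policy feeds the unexplained part of the players' response back to them. Any structure missing from the current estimate makes this loop unstable, and the observation noise starts the instability.

\textbf{Optimal rates and a cutoff in the linear-quadratic case.}
For the game of \cite{GGG} we attain a welfare loss of order $\sigma\sqrt{\log N/T}$ on networks of any density, and prove a matching lower bound for strategic substitutes (Theorem~\ref{thm:minimax}). On sampled networks, complements never need the logarithmic time (Proposition~\ref{prop:compl}). For substitutes on a regular graphon whose dominant nontrivial eigenvalue $\lambda$ is negative, with constant heterogeneity and a mild cap on individual interventions, the value passes from one limit to the other at time
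\[
\frac{\sigma^2}{b}\Big(\frac{1-\beta\lambda}{\beta\lambda}\Big)^2\log N,
\]
where $\beta$ is the spillover parameter (Theorem~\ref{thm:cutoff}).

Several tools come from elsewhere. The quotient is the one used by Greb\'ik and Rocha \cite{GR} for fractional isomorphism of graphons. Our lower bounds adapt the relative entropy method of Jabin and Wang \cite{JW}. The principle that adaptive queries increase information at most geometrically underlies the lower bounds of Simchowitz, El Alaoui and Recht \cite{SER} and of Kacham and Woodruff \cite{KW} for linear measurements of a spiked matrix. Here we obtain the exact growth rate in the linear case, and we identify what remains attainable below the threshold in nonlinear games. Our policies draw on the noisy power method \cite{HP}, Oja's iteration \cite{Oja}, the coupling argument for escaping saddle points \cite{Jin}, the energy decrement of Frieze and Kannan \cite{FK}, and the convex reformulation of the trust region problem \cite{HK}.

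\paragraph{Organization of the paper.}
Section~\ref{sec:game} describes the game and the quotient graphon. Section~\ref{sec:int} formulates the planner's problem and states the general results. Section~\ref{sec:LQ} treats linear-quadratic utilities. The proofs occupy Sections~\ref{sec:pf2}--\ref{sec:pf4}.

\section{The Underlying Game}\label{sec:game}

On $\R^N$ we use the normalized inner product $\langle x,y\rangle=\frac1N\sum_ix_iy_i$ and its norm $\|x\|$. The Euclidean norm is $|x|=\sqrt N\|x\|$. On $L^2=L^2([0,1])$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ have their usual meaning. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Scalar functions act on vectors coordinatewise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data $f,b,\tm$ introduced below.

\subsection{The Network Game}

Let $N\ge2$. A network is a symmetric matrix $G\in[0,1]^{N\times N}$, and $A=G/N$ is its interaction matrix. The set $\cN$ of all such $A$ is convex and compact. For $A\in\cN$ we have $\|A\|\le\|A\|_F\le1$ and $\|Ax\|_\infty\le\|x\|$. Player $i$ has a heterogeneity parameter $\theta_i\in[-\tm,\tm]$, receives an intervention process $u^i$, and chooses a real-valued progressively measurable action $a^i$ to maximize
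\[
\E\int_0^Tf\big(a^i_t,z^i_t,\theta_i+u^i_t\big)\,dt,\qquad z_t=Aa_t .
\]
As in \cite{NT}, she treats the processes $z^i$ and $u^i$ as given. In particular, she does not try to manipulate what the planner learns.

\begin{assumption}\label{ass:f}
The function $f(a,z,\eta)$ is $C^2$, with bounded Lipschitz second derivatives. The functions $-f_{aa}$, $|f_{az}|$ and $|f_{a\eta}|$ are bounded below by a positive constant, and $|f_{az}|\le\ell|f_{aa}|$ for some $\ell<1$.
\end{assumption}

This assumption is in force throughout. It allows nonlinear responses and pure externalities that need not be concave. The best response $B(z,\eta)=\arg\max_af(a,z,\eta)$ is $C^1$ with Lipschitz derivatives. Each of $\partial_zB$ and $\partial_\eta B$ has a constant sign and a modulus in $[c,C]$, and $|\partial_zB|\le\ell$. For $u\in\R^N$, the contraction principle gives a unique solution $a_A(u)$ of
\[
a=B(Aa,\theta+u).
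\]
Since the players optimize pointwise, the Nash equilibrium of the dynamic game is $a_t=a_A(u_t)$.

Fix a budget $b>0$ and call $u$ \emph{feasible} if $\|u\|^2\le b$. The average welfare per unit of time and its optimal value are
\[
J(u;A)=\big\langle\one,f\big(a_A(u),Aa_A(u),\theta+u\big)\big\rangle,\qquad \Jo(A)=\sup_{\|u\|^2\le b}J(u;A).
\]
These definitions make sense for any symmetric $A$ with $\|A\|\le1$.

\subsection{The Graphon Game}

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, with integral operator $\bW$ on $L^2$, and let $\theta:[0,1]\to[-\tm,\tm]$ be measurable. Replacing $A$ by $\bW$ defines $a_W(u)$, $J(u;W)$ and $\Jo(W)$ for $u\in L^2$. We only use optimal values, and never assume that a supremum is attained.

\begin{definition}\label{def:sample}
To sample a game from $(W,\theta)$, draw independent uniform labels $x_1,\dots,x_N\in[0,1]$, and set $\theta_i=\theta(x_i)$ and $G_{ii}=0$. For $i<j$, either let $G_{ij}=W(x_i,x_j)$ (weighted sampling), or let the $G_{ij}$ be conditionally independent Bernoulli variables with means $W(x_i,x_j)$ (simple sampling).
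\end{definition}

All results hold for both procedures. The labels are not sorted, so the index of a player reveals nothing about her label. The next statement is the full-information benchmark. It is a version, for optimal values, of the convergence results in \cite{PO,NT}.

\begin{proposition}\label{prop:value}
For games sampled from $(W,\theta)$, we have $\E\,\Jo(A)\to\Jo(W)$ as $N\to\infty$.
\end{proposition}

\subsection{The Quotient Graphon}

\begin{definition}\label{def:quot}
Let $\cC$ be the smallest sub-$\sigma$-algebra of $[0,1]$, modulo null sets, such that $\theta$ is $\cC$-measurable and $\bW L^2(\cC)\subset L^2(\cC)$. The \emph{quotient graphon} is the conditional expectation $\oW$ of $W$ given $\cC\otimes\cC$.
\end{definition}

Both requirements are preserved under intersections, so $\cC$ exists. It is generated by colour refinement: first distinguish players by $\theta$, then by their weighted numbers of neighbours in each existing class, and so on (see \cite{GR}). Let $\bP$ be the conditional expectation given $\cC$. Since $\bW$ is self-adjoint, it commutes with $\bP$, and the operator of $\oW$ is
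\begin{equation}\label{eq:comm}
\bP\bW\bP=\bW\bP=\bP\bW .
\end{equation}

\begin{example}
If $\theta$ or the degree function $\bW\one$ is injective, then $\oW=W$. Suppose instead that $\theta$ is constant and $W$ is \emph{regular}, meaning that $\bW\one=d\one$ for a constant $d$. Then $\cC$ is trivial and $\oW\equiv d$. This case includes symmetric block models and translation-invariant models on a circle or torus.
\end{example}

\section{Targeted Interventions}\label{sec:int}

\subsection{Interventions on an Unobserved Network}

The planner knows $f$ and the vector $(\theta_i)_i$, but sees neither the links nor the labels. The only further information is the process
\begin{equation}\label{eq:obs}
dY_t=a_A(u_t)\,dt+\sigma\,dw_t,\qquad Y_0=0,
\end{equation}
where $\sigma>0$ and $w$ is a standard Brownian motion in $\R^N$, independent of the network.

\begin{definition}
A \emph{policy} with horizon $T$ consists of feasible interventions $(u_t)_{t\le T}$ and a feasible final recommendation $\hat u$. They are non-anticipative measurable functions of $(\theta_i)_i$, $Y$ and an independent random seed. The policy is \emph{non-adaptive} if $(u_t)_{t\le T}$ does not depend on $Y$; its recommendation still may. For games sampled from $(W,\theta)$, the planner's value is
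\[
V^N(T)=\sup\E\,J(\hat u;A),
\]
where the supremum is over all policies, including those designed with knowledge of $(W,\theta)$.
\end{definition}

For fixed $N$ the drift in \eqref{eq:obs} is bounded, so Girsanov's theorem defines the law of $Y$ under any policy. The budget holds at all times and along every path. It implies the budget constraint of \cite{NT} with total budget $bT$.

\subsection{Convergence Results for Interventions}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:f} holds. There is $\gamma=C/\sigma^2$ such that the following statements hold for games sampled from any $(W,\theta)$.
\begin{itemize}
\item[(i)] If $T_N\to\infty$ and $\limsup_NT_N/\log N<1/\gamma$, then $V^N(T_N)\to\Jo(\oW)$.
\item[(ii)] If $T_N/\log N\to\infty$, then $V^N(T_N)\to\Jo(W)$. This limit is attained by policies that do not depend on $W$.
\item[(iii)] If $T_N=o(N)$, then every sequence of non-adaptive policies satisfies
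\[
\limsup_N\E\,J(\hat u;A)\le\Jo(\oW).
\]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:pf3}. Section~\ref{sec:LQ} gives explicit cases in which $\Jo(\oW)<\Jo(W)$.

\begin{remark}
The limits in (i) and (ii) are unchanged if the planner maximizes the realized average welfare $\frac1T\E\int_0^TJ(u_t;A)\,dt$. For the upper bounds, note that each $u_t$ is an admissible recommendation at time $t$. For the lower bounds, experiment during a vanishing fraction of the horizon and then apply the recommendation.
\end{remark}

\subsection{Learning Results for Interventions}

Part (ii) follows from a finite-sample result in which the network is deterministic and arbitrary.

\begin{theorem}\label{thm:learn}
Suppose that Assumption~\ref{ass:f} holds, and let $N\ge2$ and $0<\eps<1/2$. There is a policy with horizon at most $C\sigma^2\eps^{-22}\log(N/\eps)$ that outputs a matrix $\hat A\in\cN$ and a recommendation $\hat u$ such that, for every $A\in\cN$,
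\[
\P\big(\|A-\hat A\|>\eps\big)\le\eps,\qquad \Jo(A)-\E\,J(\hat u;A)\le C\eps .
\]
\end{theorem}

The proof is also in Section~\ref{sec:pf3}.

\begin{remark}
By Theorem~\ref{thm:main}(i) and the examples below, the factor $\log N$ cannot be reduced. We have not optimized the power of $\eps$. The theorem bounds the duration of the experiment, and makes no claim about the cost of computing a nearly optimal intervention for $\hat A$.
\end{remark}

\section{The Linear-Quadratic Case}\label{sec:LQ}

We now take $f(a,z,\eta)=a(\eta+\beta z)-\frac12a^2$ with $0<|\beta|<1$. Actions are strategic complements if $\beta>0$ and strategic substitutes if $\beta<0$. With $M=(I-\beta A)^{-1}$,
\[
a_A(u)=M(\theta+u),\qquad J(u;A)=\tfrac12\|M(\theta+u)\|^2 .
\]

\subsection{The Network Game}

Here $A$ may be any symmetric matrix with $\|A\|\le1$. An example is the adjacency matrix of any graph, however sparse, divided by its maximal degree. Define the minimax welfare loss
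\[
\mathcal R^N(T)=\inf_{\text{policies}}\ \sup_{\|A\|\le1,\ \|\theta\|_\infty\le\tm}\big(\Jo(A)-\E\,J(\hat u;A)\big).
\]

\begin{theorem}\label{thm:minimax}
For all $N\ge2$ and $T>0$,
\[
\mathcal R^N(T)\le C\min\Big\{1,\sigma\sqrt{\tfrac{\log N}{T}}\Big\},
\]
and the policy achieving this bound does not use $\theta$. If $\beta<0$ and $N\ge C$, the reverse inequality holds with $c$ in place of $C$. It holds already for $\theta=0$ and weighted complete bipartite networks.
\end{theorem}

\subsection{The Graphon Game}

Under strategic complements, the two limits of Theorem~\ref{thm:main} agree.

\begin{proposition}\label{prop:compl}
If $\beta>0$, then $\Jo(\oW)=\Jo(W)$ for every $(W,\theta)$. Hence $V^N(T_N)\to\Jo(W)$ whenever $T_N\to\infty$.
\end{proposition}

For the rest of this section, $W$ is regular of degree $d$ and $\theta$ is constant. Let $(\lambda_k)$ be the nonzero eigenvalues of $\bW$ on the orthogonal complement of the constants, and set
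\[
\kappa_k=\frac{\beta\lambda_k}{1-\beta\lambda_k},\qquad\kappa_+=\sup_k\kappa_k,\qquad\kappa_*=\sup_k|\kappa_k|,\qquad m_0=\frac1{1-\beta d}.
\]
Assume that $\kappa_+>0$. Splitting $u$ into its mean $s$ and a centred part gives
\begin{equation}\label{eq:values}
\Jo(\oW)=\Upsilon(0),\quad\Jo(W)=\Upsilon(\kappa_+),\quad
\Upsilon(\kappa):=\tfrac12\max_{s^2\le b}\big\{m_0^2(\theta+s)^2+(1+\kappa)^2(b-s^2)\big\}.
\end{equation}
The two values differ exactly when the maximum defining $\Upsilon(\kappa_+)$ is not attained at $|s|=\sqrt b$, that is, when
\[
m_0^2\big(|\theta|+\sqrt b\big)<(1+\kappa_+)^2\sqrt b .
\]
For $\beta<0$ this holds for all large budgets, and for all budgets if $\theta=0$.

Let $V^N_{\mathrm{cap}}(T)$ be the planner's value over policies that also satisfy $\|u_t\|_\infty\le\log N$ for all $t\le T$.

\begin{theorem}\label{thm:cutoff}
Let $W$ be regular, $\theta$ constant and $\kappa_+>0$. Then
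\[
\lim_{N\to\infty}V^N_{\mathrm{cap}}(\tau\log N)=
\begin{cases}
\Jo(\oW),&0<\tau<\sigma^2/(b\kappa_*^2),\\[2pt]
\Jo(W),&\tau>\sigma^2/(b\kappa_+^2).
\end{cases}
\]
The two thresholds coincide if $\kappa_+=\kappa_*$. This is the case when $\beta<0$ and $\max_k|\lambda_k|$ is attained at a negative eigenvalue.
\end{theorem}

\begin{example}
Take two equal communities, with link probability $p$ inside each and $q>p$ between them. Let $\beta<0$, $\theta=0$ and $\mu=|\beta|(q-p)/2$. The value jumps from $b/2$ to $b/(2(1-\mu)^2)$ at time $\sigma^2(1-\mu)^2(b\mu^2)^{-1}\log N$. Before that time, the planner can asymptotically do no better than assigning $\pm\sqrt b$ to the players at random.
\end{example}

We do not determine the location of the transition for nonlinear games, for non-regular graphons, or when $\kappa_+<\kappa_*$. The results of this section are proved in Section~\ref{sec:pf4}.

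\section{Proofs of the Results in Section~\ref{sec:game}}\label{sec:pf2}

\begin{lemma}\label{lem:stab}
Let $\|A\|\le1$. There is a constant $R=R(f,b,\tm)>0$ such that $\|a_A(u)\|\le R$ for all feasible $u$. For arbitrary $u,\zeta,\eta$ and $y=B(\zeta,\eta)$,
\begin{align}
\|a_A(u)-y\|&\le\tfrac{\ell}{1-\ell}\|Ay-\zeta\|+C\|\theta+u-\eta\|,\label{eq:stab1}\\
\big|J(u;A)-\langle\one,f(y,\zeta,\eta)\rangle\big|&\le C\big(\|Ay-\zeta\|+\|\theta+u-\eta\|\big),\label{eq:stab2}
\end{align}
where the last constant also depends on a bound for $\|u\|,\|\zeta\|,\|\eta\|$. In particular, for feasible $u$ and $\|A'\|\le1$,
\begin{equation}\label{eq:stab3}
|J(u;A)-J(u;A')|\le C\|(A-A')a_{A'}(u)\|\le C\|A-A'\| .
\end{equation}
The same statements hold for graphon operators on $L^2$.
\end{lemma}

\begin{proof}
Write $a=a_A(u)$. Then $\|a\|\le|B(0,0)|+\ell\|a\|+C\|\theta+u\|$, which gives $R$. Next,
\[
\|a-y\|\le\ell\|Aa-\zeta\|+C\|\theta+u-\eta\|,\qquad\|Aa-\zeta\|\le\|a-y\|+\|Ay-\zeta\| ,
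\]
which gives \eqref{eq:stab1}. Since $\nabla f$ grows at most linearly, the Cauchy--Schwarz inequality gives \eqref{eq:stab2}. For \eqref{eq:stab3}, take $\zeta=A'a_{A'}(u)$ and $\eta=\theta+u$.
\end{proof}

For $\phi\in L^2$, write $\phi^N=(\phi(x_i))_i$. We also use this notation for functions $\phi(x,s)$ of a label and an independent uniform mark, so that $\phi^N=(\phi(x_i,s_i))_i$.

\begin{lemma}\label{lem:sample}
For games sampled from $(W,\theta)$ the following hold.
\begin{itemize}
\item[(i)] If $\phi\in L^2([0,1]^2)$ and $\phi_0=\int_0^1\phi(\cdot,s)\,ds$, then $\E|A\phi^N-(\bW\phi_0)^N|^2\le2\|\phi\|^2$.
\item[(ii)] $\|A-\E[A\mid x_1,\dots,x_N]\|=O_\P(N^{-1/2})$.
\item[(iii)] Sort the players by label, and view $G$ and $(\theta_i)_i$ as step functions on the uniform partition of $[0,1]$. In probability, the operator of the step graphon converges to $\bW$ in norm, and the step heterogeneity converges to $\theta$ in $L^2$.
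\end{itemize}
\end{lemma}

\begin{proof}
Given $x_i$, the $N-1$ variables $G_{ij}\phi(x_j,s_j)$, $j\ne i$, are independent, with mean $(\bW\phi_0)(x_i)$ and second moment at most $\|\phi\|^2$. This proves (i). Part (ii) is the standard bound $O_\P(\sqrt N)$ for the norm of a symmetric matrix with independent, bounded, centred entries \cite[Section 4.4]{Ver}.

By (ii), it suffices to prove (iii) for weighted sampling. For continuous $W$ and $\theta$, both step functions converge in $L^2$ by the Glivenko--Cantelli theorem. The general case follows by approximation in $L^2$, because the expected squared distance between the step functions sampled from two kernels, or from two profiles, is at most the squared distance between the originals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
A network intervention is a step intervention in the step graphon game, with the same cost and welfare. Lemmas~\ref{lem:stab} and \ref{lem:sample}(iii) therefore give $\Jo(A)\le\Jo(W)+o_\P(1)$.

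Conversely, let $\|u\|^2<b$. Then $u^N$ is feasible with probability tending to one. Apply Lemma~\ref{lem:stab} with $\zeta=(\bW a_W(u))^N$ and $\eta=(\theta+u)^N$. By Lemma~\ref{lem:sample}(i) and the law of large numbers,
\begin{equation}\label{eq:lln}
\|a_A(u^N)-a_W(u)^N\|\to0,\qquad J(u^N;A)\to J(u;W)
\end{equation}
in probability. As $J(\cdot\,;W)$ is continuous, $\Jo(A)\to\Jo(W)$ in probability. All these values are uniformly bounded, so the expectations converge.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:int}}\label{sec:pf3}

We first bound what any policy can achieve. Choose a Borel map $\mathfrak c:[0,1]\to[0,1]$ that generates $\cC$ modulo null sets, and call $\mathfrak c(x_i)$ the colour of player $i$. Choose versions of $\theta$ and $\oW$ that are functions of the colours. Let $\bar A$ be the weighted sample of $\oW$ with the same labels as $A$, and put $\Delta=A-\bar A$.

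Fix a policy. Let $\P$ be the joint law of the labels, the network, the seed and $Y$. Let $\Q$ be the law obtained when the drift in \eqref{eq:obs} is replaced by $a_{\bar A}(u_t)$. The $\sigma$-algebra $\mathcal F_t$ contains the labels, the network, the seed and $(Y_s)_{s\le t}$. Write $a_t=a_A(u_t)$ and $\bar a_t=a_{\bar A}(u_t)$. By Girsanov's theorem, the log-likelihood ratio $\cL_t=\log(d\P/d\Q)|_{\mathcal F_t}$ satisfies
\begin{equation}\label{eq:gir}
\cL_t=I_t+\mathsf m_t,\qquad I_t=\frac1{2\sigma^2}\int_0^t|a_s-\bar a_s|^2\,ds,
\end{equation}
where $\mathsf m$ is a continuous $\P$-martingale with quadratic variation $2I$. Under $\Q$, the planner's data are conditionally independent of the labels and the network, given the colours.

\begin{lemma}\label{lem:info}
Suppose that the off-diagonal entries of $G$ lie in a fixed interval of length $\omega\in(0,1]$, and let $\gamma=\ell^2R^2/(2\sigma^2(1-\ell)^2)$. For every policy with horizon $T$,
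\begin{equation}\label{eq:expmom}
\E_\Q\exp\Big(\frac{N\|\Delta a_{\bar A}(\hat u)\|^2}{\omega^2R^2}\Big)\le\sqrt2
\end{equation}
and
\begin{equation}\label{eq:infobound}
\E\,J(\hat u;A)\le\E\,\Jo(\bar A)+C\omega\Big(\frac{e^{\gamma\omega^2T}}N\Big)^{1/2}.
\end{equation}
For non-adaptive policies, $e^{\gamma\omega^2T}$ can be replaced by $1+\gamma\omega^2T$.
\end{lemma}

\begin{proof}
Let $y=a_{\bar A}(\hat u)$, so that $|y|^2\le NR^2$, and put
\[
X_i=N(\Delta y)_i=\sum_{j\ne i}\big(G_{ij}-\oW(x_i,x_j)\big)y_j .
\]
Work under $\Q$ and condition on the colours, on $y$ and on $x_i$. The summands are independent, and the $j$th lies in an interval of length $\omega|y_j|$. They are centred, because the identity $\bW\bP=\bP\bW\bP$ says that averaging $W(x_i,x_j)$ over $x_j$ given its colour yields $\oW(x_i,x_j)$.

By Hoeffding's lemma, $X_i$ is sub-Gaussian with variance proxy $\omega^2NR^2/4$. Hence
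\[
\E_\Q\exp\big(X_i^2/(\omega^2NR^2)\big)\le\sqrt2 .
\]
The exponent in \eqref{eq:expmom} is the average of these exponents over $i$, so \eqref{eq:expmom} follows from Jensen's inequality.

The same argument gives $\E_\Q e^{Z_t}\le\sqrt2$ for $Z_t=N\|\Delta\bar a_t\|^2/(\omega^2R^2)$. Let $H(t)=\E\cL_t=\E I_t$. Since $\E e^{Z_t-\cL_t}=\E_\Q e^{Z_t}$, Jensen's inequality yields $\E Z_t\le H(t)+1$. By \eqref{eq:stab1} and \eqref{eq:gir},
\[
H(t)\le\gamma\omega^2\int_0^t\E Z_s\,ds\le\gamma\omega^2\int_0^t(H(s)+1)\,ds .
\]
Thus $H(T)+1\le e^{\gamma\omega^2T}$. For a non-adaptive policy, $Z_t$ has the same law under $\P$ and $\Q$. Then $\E Z_t\le1$ and $H(T)\le\gamma\omega^2T$.

In both cases, \eqref{eq:expmom} and Jensen's inequality give $\E\|\Delta a_{\bar A}(\hat u)\|^2\le\omega^2R^2(H(T)+1)/N$. Now apply \eqref{eq:stab3}.
\end{proof}

The next lemma shows that the colours themselves can be estimated in bounded time. Call $\phi\in L^2$ \emph{learnable} if, for every $\eps>0$, there are policies with a horizon independent of $N$ whose outputs $\hat\phi\in\R^N$ satisfy $\limsup_N\P(\|\hat\phi-\phi^N\|>\eps)\le\eps$.

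\begin{lemma}\label{lem:learnable}
Every $\phi\in L^2(\cC)$ is learnable.
\end{lemma}

\begin{proof}
Policies can be run one after another, so the learnable functions form a vector space $\cH$. It contains $\one$ and $\theta$, is closed in $L^2$ by the law of large numbers, and is stable under $\phi\mapsto|\phi|$. Hence $\cH=L^2(\mathcal D)$ for a $\sigma$-algebra $\mathcal D$ that makes $\theta$ measurable. It remains to prove $\bW\cH\subset\cH$.

Let $u\in\cH$ with $\|u\|^2<b$. Estimate $u^N$, project the estimate onto the feasible ball, and hold the result for a time $t$. The average increment of $Y$ is the resulting equilibrium plus a noise of root mean square norm $\sigma/\sqrt t$. By \eqref{eq:stab1} and \eqref{eq:lln}, it follows that $a_W(u)\in\cH$.

In particular $a_W(0)\in\cH$. Since $B(\cdot,\eta)$ is invertible, $z=\bW a_W(0)$ is $\mathcal D$-measurable. Let $D_z$ and $D_\eta$ be the operators of multiplication by $\partial_zB(z,\theta)$ and $\partial_\eta B(z,\theta)$. Both are bijections of $\cH$. For bounded $u\in\cH$ we have $\|\bW(a_W(hu)-a_W(0))\|_\infty=O(h)$, so a Taylor expansion of $B$ gives
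\[
\lim_{h\to0}h^{-1}\big(a_W(hu)-a_W(0)\big)=(I-D_z\bW)^{-1}D_\eta u\quad\text{in }L^2 .
\]
Therefore $(I-D_z\bW)^{-1}$ maps $\cH$ into $\cH$. This operator is injective and differs from the identity by a compact operator. By the Fredholm alternative it maps $\cH$ onto $\cH$. Thus $I-D_z\bW$ preserves $\cH$, and so does $\bW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We may assume that $\eps$ is smaller than a constant $\eps_0$. Set
\[
\rho=c_0\eps,\qquad r=c_1\eps^3,\qquad\delta=c_2\eps^2r,\qquad n=\lceil6\log_2(N/\eps)\rceil .
\]
The constants $c_0,c_1,c_2\in(0,1)$ and $\eps_0$ are chosen below, in this order. Constants implicit in $O(\cdot)$ do not depend on $c_1$ or $c_2$.

\emph{Step 1: calibration.}
Write $a(u)=a_A(u)$. Let $D_z(u)$ and $D_\eta(u)$ be the diagonal matrices of the two derivatives of $B$ at $(Aa(u),\theta+u)$. The map $a$ is $C^1$, with Jacobian
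\[
(I-D_z(u)A)^{-1}D_\eta(u).
\]
We have $\|A(a(u)-a(0))\|_\infty\le\|a(u)-a(0)\|\le C\|u\|$. So the two diagonal matrices differ by $O(\|u\|_\infty)$ from their values $D_z,D_\eta$ at $u=0$.

Hold $u=0$ for a time $C\sigma^2\delta^{-2}\log(N/\eps)$. With probability at least $1-\eps/3$, this determines every coordinate of $a(0)$ within $\delta$. Invert $B(\cdot,\theta_i)$ and evaluate the derivatives of $B$ at the resulting points. This gives diagonal matrices $\hat D_z=D_z+O(\delta)$ and $\hat D_\eta=D_\eta+O(\delta)$. We work on this event from now on.

\emph{Step 2: measuring the unexplained response.}
The policy proceeds in rounds and maintains an estimate $\hat A\in\cN$, initially $0$. Put $E=A-\hat A$, so that $|E_{ij}|\le1/N$. For $y\in[-1,1]^N$ define
\[
u(y)=\delta\hat D_\eta^{-1}(I-\hat D_z\hat A)y,\qquad\Psi(y)=\delta^{-1}\big(a(u(y))-a(0)\big)-y .
\]
Since $\|u(y)\|_\infty=O(\delta)$, this intervention is feasible. Holding first $u(y)$ and then $0$, each for a time $2\sigma^2\delta^{-4}$, the planner observes $\Psi(y)+\delta g$ with a fresh standard Gaussian vector $g$.

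We have $\Psi(0)=0$. By Step 1, the Jacobian of $\Psi$ satisfies, uniformly on the cube and in operator norm,
\begin{equation}\label{eq:jac}
\Psi'(y)=(I-D_zA)^{-1}(I-D_z\hat A)-I+O(\delta)=L+O(\delta),
\end{equation}
where $L=SE$ and $S=(D_z^{-1}-A)^{-1}$. The diagonal entries of $D_z$ have one sign and moduli in $[c,\ell]$. So $S$ is symmetric and definite, with eigenvalues of modulus in $[c,C]$.

Let $|S|=\pm S$ be the positive definite choice. The inner product $\langle x,|S|^{-1}y\rangle$ defines a norm $\|\cdot\|_*$ that is equivalent to $\|\cdot\|$, uniformly in $N$. In this inner product $L$ is self-adjoint, and it is similar to $\pm|S|^{1/2}E|S|^{1/2}$. Hence its squared eigenvalues sum to at most $C$, and its spectral radius is at least $4c_0\|E\|$ for a suitable $c_0$.

Let $\chi$ be the projection of $\R$ onto $[-1,1]$. One round consists of the iteration
\begin{equation}\label{eq:iter}
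\xi_0=0,\qquad\xi_{k+1}=\rho^{-1}\big(\Psi(\chi(\xi_k))+\delta g_{k+1}\big),\qquad k<n .
\end{equation}
The round \emph{escapes} and stops as soon as $\|\xi_{k+1}\|>r$. If it does not escape, the policy ends and outputs $\hat A$.

\emph{Step 3: if $\|E\|>\eps$, the round escapes with high probability.}
In this case $L$ has an eigenvalue of modulus at least $4\rho$, with an eigenvector $e$ normalized by $\|e\|=1$. At most $C\eps^{-2}$ eigenvalues have modulus at least $2\rho$. So some interval $(m,m+3\nu)\subset[2\rho,4\rho]$ with $\nu\ge c\eps^3$ contains the modulus of no eigenvalue. Let $P_+$ and $P_-$ be the spectral projections of $L$ for the moduli above and below this interval.

Fix $g_2,\dots,g_n$. Consider two trajectories whose values at $k=1$ differ by a multiple of $e$, and suppose that neither escapes. Let $d_k$ be their difference. The difference of their images under $\chi$ is $F_kd_k$, where $F_k$ is diagonal with entries in $[0,1]$. Both trajectories have norm at most $r$, so at most $2r^2N$ diagonal entries of $F_k$ differ from $1$. Therefore $\|E(I-F_k)\|_F\le\sqrt2\,r$, and \eqref{eq:jac} gives
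\[
\|\rho d_{k+1}-Ld_k\|_*\le O(\delta+r)\|d_k\|_*\le\tfrac\nu2\|d_k\|_*
\]
if $c_1$ is small. Whenever $\|P_-d_k\|_*\le\|P_+d_k\|_*$, it follows that
\[
\rho\|P_+d_{k+1}\|_*\ge(m+2\nu)\|P_+d_k\|_*,\qquad\rho\|P_-d_{k+1}\|_*\le(m+\nu)\|P_+d_k\|_* .
\]
Since $P_-d_1=0$ and $m\ge2\rho$, induction gives $\|d_n\|_*\ge2^{n-1}\|d_1\|_*$. But $\|d_n\|\le2r$, so $\|d_1\|\le Cr2^{-n}$.

Thus, on each line parallel to $e$, the values of $\xi_1$ that do not escape form a set of diameter at most $Cr2^{-n}$. The coordinate $\langle e,\xi_1\rangle$ is Gaussian with standard deviation $\delta/(\rho\sqrt N)$, and is independent of the orthogonal component. The conditional probability of not escaping is therefore at most $Cr\rho\sqrt N2^{-n}/\delta\le C\eps^5$.

\emph{Step 4: an escape improves the estimate.}
Suppose that the round escapes at step $k+1$ and that $\|g_{k+1}\|\le1/\eps$. Put $y=\chi(\xi_k)$ and $\psi=\rho\xi_{k+1}$. Then $\|y\|\le r$ and $\|\psi\|>\rho r$, and \eqref{eq:jac} gives $\psi=SEy+O(\delta/\eps)$. The planner can compute
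\[
p=y+\psi,\qquad q=(\hat D_z^{-1}-\hat A)\psi .
\]
Since $(D_z^{-1}-\hat A)\psi=S^{-1}\psi+E\psi$, we have
\[
q=Ep+O(\delta/\eps),\qquad\|q\|\ge(\ell^{-1}-1)\rho r,\qquad\|p\|=O(r).
\]
As $\delta/\eps=c_2\eps r$, a small $c_2$ ensures $\|q-Ep\|\le\|q\|/2$. Consequently, for a constant $c_3>0$,
\[
\langle q,Ep\rangle\ge\tfrac12\|q\|^2\ge c_3\eps\|p\|\|q\| .
\]
The symmetric matrix $X=(pq^\top+qp^\top)/(2|p||q|)$ satisfies $\|X\|_F\le1$ and $\operatorname{tr}(EX)\ge c_3\eps$. The policy replaces $\hat A$ by the Frobenius projection of $\hat A+c_3\eps X$ onto $\cN$, and starts a new round. This lowers $\|E\|_F^2$ by at least $c_3^2\eps^2$.

\emph{Step 5: conclusion.}
Allow at most $\lfloor(c_3\eps)^{-2}\rfloor+1$ rounds. The total time is at most
\[
C\sigma^2\eps^{-2}n\delta^{-4}\le C\sigma^2\eps^{-22}\log(N/\eps).
\]
Gaussian concentration gives $\P(\|g\|>1/\eps)\le\exp(-N(\eps^{-1}-1)^2/2)$. For small $\eps_0$, a union bound shows that, with probability at least $1-\eps$, the calibration succeeds, all noise vectors have norm at most $1/\eps$, and every round with $\|E\|>\eps$ escapes.

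Initially $\|E\|_F^2\le1$, so on this event not all rounds can escape. The policy therefore ends with $\|E\|\le\eps$. It recommends an $\eps$-optimal intervention for $\hat A$, and \eqref{eq:stab3} bounds the expected loss by $C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We always have $V^N(T)\le\E\,\Jo(A)$, so (ii) follows from Theorem~\ref{thm:learn} and Proposition~\ref{prop:value}. Applied to $\oW$, that proposition gives $\E\,\Jo(\bar A)\to\Jo(\oW)$. Lemma~\ref{lem:info} with $\omega=1$ then proves (iii) and the upper bound in (i).

For the lower bound in (i), fix $\eps>0$. Choose $u\in L^2$ with finitely many values $v_1,\dots,v_m$ such that $\|u\|^2<b$ and $J(u;\oW)\ge\Jo(\oW)-\eps$. Let $p_k=\bP\one_{\{u=v_k\}}$. Divide $[0,1]$ into consecutive intervals of lengths $p_1(x),\dots,p_m(x)$, and let $\tilde u(x,s)=v_k$ when $s$ lies in the $k$th interval. For independent uniform $x$ and $s$, the pairs $(\mathfrak c(x),\tilde u(x,s))$ and $(\mathfrak c(x),u(x))$ have the same law.

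The aggregate $\zeta=\bW\bP a_{\oW}(u)$ of the quotient game is $\cC$-measurable. Hence $y(x,s)=B(\zeta(x),\theta(x)+\tilde u(x,s))$ satisfies
\[
y_0:=\int_0^1y(\cdot,s)\,ds=\bP a_{\oW}(u),\qquad\bW y_0=\zeta .
\]
Lemma~\ref{lem:sample}(i), \eqref{eq:stab2} and the law of large numbers give $J(\tilde u^N;A)\to J(u;\oW)$ in probability. Also, $\tilde u^N$ is feasible with probability tending to one.

By Lemma~\ref{lem:learnable}, the planner can estimate the vectors $p_k^N$ to any fixed accuracy in bounded time. The planner draws the marks $s_i$, forms $\tilde u^N$ with the estimated interval endpoints, and projects the result onto the feasible ball. With arbitrarily high probability, only an arbitrarily small fraction of the players is assigned a wrong value before the projection. Since $J(\cdot\,;A)$ is Lipschitz on that ball, $\liminf_NV^N(T_N)\ge\Jo(\oW)-2\eps$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:LQ}}\label{sec:pf4}

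We use the following observation twice. Let $\|v\|=1$ and $\|x\|\le s$. The equation $\|x+tv\|=s$ has a nonpositive and a nonnegative root, so there is a centred random variable $t$ supported on its roots. Expanding the square gives $\E t^2=s^2-\|x\|^2$. Hence, for every vector $\vartheta$,
\begin{equation}\label{eq:round}
\E\|M(x+tv)+\vartheta\|^2=\|Mx+\vartheta\|^2+(s^2-\|x\|^2)\|Mv\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.}
The matrix $M$ is positive definite, and its largest eigenvalue $m_1$ is at most $\bar m=(1-|\beta|)^{-1}$. With $u=\sqrt b\,x$ and $\vartheta=M\theta/\sqrt b$, the goal is to maximize $\|Mx+\vartheta\|^2$ over $\|x\|\le1$. Holding $\sqrt b\,x$ for a time $\sigma^2/b$ reveals $Mx+\vartheta$ plus a standard Gaussian vector. We call this a query. Querying $x$ and $-x$ removes $\vartheta$. Let $n=\lfloor bT/(9\sigma^2)\rfloor$. We may assume $n\ge2\log N$, since the bound is trivial otherwise.

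We first find an approximate top eigenvector. For a complex vector $\xi$, query $\pm\operatorname{Re}\xi/\|\xi\|$ and $\pm\operatorname{Im}\xi/\|\xi\|$. This reveals $M\xi+\|\xi\|g$, where $g$ is a standard complex Gaussian vector, so that $\E\|g\|^2=1$. With $h=\sqrt{\log N/n}$, iterate
\[
\xi_0=g_0,\qquad\xi_{k+1}=\xi_k+h\big(M\xi_k+\|\xi_k\|g_{k+1}\big),\qquad v_k=\xi_k/\|\xi_k\| .
\]
Expanding the square and using $\log(1+s)\le s$, we obtain
\[
\E\log\|\xi_n\|^2\le2h\sum_{k<n}\E\langle v_k,Mv_k\rangle+nh^2(\bar m^2+1).
\]
Let $e$ be a top eigenvector with $\|e\|=1$. The function $\log|\cdot|$ is subharmonic on $\mathbb C$, so adding rotation-invariant noise cannot decrease its expectation. This is why we use complex vectors. Since $|\langle e,\xi_0\rangle|^2$ is exponential with mean $1/N$,
\[
\E\log\|\xi_n\|^2\ge\E\log|\langle e,\xi_n\rangle|^2\ge-\log N-1+2n\log(1+hm_1).
\]
Comparing the two bounds gives $\frac1n\sum_{k<n}\E(m_1-\langle v_k,Mv_k\rangle)\le Ch$. Choose $k$ uniformly. Let $v$ be the normalized real or imaginary part of $v_k$, each chosen with probability equal to its squared norm. Then
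\[
\E\big(m_1^2-\|Mv\|^2\big)\le2m_1\E\big(m_1-\langle v,Mv\rangle\big)\le Ch .
\]
With $2n$ further queries, we obtain $\mu\in[0,\bar m^2]$ such that $\E\big|\mu-\|Mv\|^2\big|\le C/\sqrt n$.

Now consider $F(x)=\|Mx+\vartheta\|^2+\mu(1-\|x\|^2)$. For $x,x'$ in the unit ball,
\[
F(x')-F(x)\le\langle\nabla F(x),x'-x\rangle+4(m_1^2-\mu)_+ .
\]
One query gives a noisy value $y$ of $Mx+\vartheta$, and querying $\pm y/\|y\|$ gives a noisy value of $My$. Three queries thus yield an unbiased estimate of $\nabla F(x)=2M(Mx+\vartheta)-2\mu x$ with second moment at most $C$.

Run $n$ steps of projected stochastic gradient ascent with step size $n^{-1/2}$, and let $x$ be a uniformly chosen iterate. Let $x^*$ be optimal for the original problem. Telescoping the squared distances to $x^*$ gives $\E\langle\nabla F(x),x^*-x\rangle\le C/\sqrt n$. Hence
\[
\E F(x)\ge\E F(x^*)-Ch\ge\|Mx^*+\vartheta\|^2-Ch .
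\]
The policy recommends $\sqrt b\,(x+tv)$, with $t$ as in \eqref{eq:round} for $s=1$. The right-hand side of \eqref{eq:round} is at least $F(x)-\big|\mu-\|Mv\|^2\big|$. So the expected loss is at most $Ch$, and $9n$ queries have been used.

\emph{Lower bound.}
Let $\beta<0$, $\theta=0$ and $0<\lambda\le1/2$. Let $W=2\lambda$ between the two halves of $[0,1]$ and $W=0$ within each half, and use weighted sampling. Then $\oW\equiv\lambda$, and Lemma~\ref{lem:info} applies with $\omega=2\lambda$.

If the two sides have $n_1$ and $n_2$ players, the smallest eigenvalue of $A$ is $-\lambda'$, where
\[
\lambda'=2\lambda\sqrt{n_1n_2}/N,\qquad\E\lambda'\ge4\lambda\,\E[n_1n_2]/N^2=\lambda(1-1/N).
\]
So $\E\,\Jo(A)\ge b/2+b|\beta|\lambda(1-1/N)$. The smallest eigenvalue of $\bar A$ is $-\lambda/N$, so $\Jo(\bar A)\le b/2+C\lambda/N$. Choose $\lambda=\min\{1/2,\sqrt{\log N/(8\gamma T)}\}$. By \eqref{eq:infobound}, every policy has expected loss at least $b|\beta|\lambda-C\lambda N^{-1/4}$. Since $\gamma=C/\sigma^2$, this proves the claim.
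\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compl}]
The compact operator $\bW$ has a nonnegative kernel, so it has a nonnegative eigenfunction $\phi\ne0$ with eigenvalue $\|\bW\|$. By \eqref{eq:comm}, $v=\bP\phi/\|\bP\phi\|$ is an eigenfunction in $L^2(\cC)$ with the same eigenvalue.

Let $M$ be the resolvent for either $W$ or $\oW$. It commutes with $\bP$, and $\|Mv\|=\|M\|$ because $\beta>0$. For feasible $u$,
\[
\|M(\theta+u)\|^2\le\|M(\theta+\bP u)\|^2+\big(b-\|\bP u\|^2\big)\|Mv\|^2 .
\]
By \eqref{eq:round}, the right-hand side is an average of the same objective over feasible interventions in $L^2(\cC)$. Both suprema can therefore be restricted to $L^2(\cC)$, where the two resolvents agree. The last assertion follows from Theorem~\ref{thm:main}(i), the monotonicity of $V^N$ in $T$, and Proposition~\ref{prop:value}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
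In this proof, constants may also depend on $W$, $\sigma$ and $\tau$, and $C_\delta$ may depend on a small parameter $\delta$. We write w.h.p.\ for ``with probability tending to one''. Let $T=\tau\log N$.

\emph{Part 1: below the threshold.}
Put $\rho_*=b\kappa_*^2/\sigma^2$ and suppose that $\tau\rho_*<1$. Since $\cC$ is trivial, the policy in the proof of Theorem~\ref{thm:main}(i) attains $\Jo(\oW)$ without any experiment. We must show that no sequence of capped policies does better.

Let $\phi_k$ be orthonormal eigenfunctions for the $\lambda_k$. They are centred, and they are bounded because $\lambda_k\ne0$. Choose $r$ such that
\[
W'=W-d-\sum_{k\le r}\lambda_k\,\phi_k\otimes\phi_k
\]
has $L^2$ norm less than $\delta$. The kernel $W'$ is bounded and its rows have mean zero. Put $\upsilon(x)=\int_0^1W'(x,y)^2\,dy$. Let $\Phi$ be the $N\times r$ matrix with columns $\phi_k^N$, let $\Lambda=\operatorname{diag}(\lambda_k)_{k\le r}$, and let $\Delta'_{ij}=W'(x_i,x_j)\one_{\{i\ne j\}}/N$. By Lemma~\ref{lem:sample},
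\[
\|\Delta-\Phi\Lambda\Phi^\top/N-\Delta'\|=O_\P(N^{-1/2}),\qquad|\Delta\one|=O_\P(1),\qquad\|A\Phi-\Phi\Lambda\|_F=O_\P(1).
\]
The last bound gives $\beta M\Phi\Lambda=\Phi\operatorname{diag}(\kappa_k)+O_\P(1)$. Moreover, $\Phi^\top\Phi/N\to I$ in probability.

The two equilibrium equations imply $a_t-\bar a_t=\beta M\Delta\bar a_t$. They also give $\bar a_t=u_t+\alpha_t\one-\beta d\,\bar a_t/N$ for a scalar $|\alpha_t|\le C$. Therefore
\begin{equation}\label{eq:signal}
|a_t-\bar a_t|\le(\kappa_*+o_\P(1))\frac{|\Phi^\top u_t|}{\sqrt N}+C|\Delta'u_t|+O_\P(1),
\end{equation}
where the $o_\P$ and $O_\P$ terms depend only on the labels and the network.

Fix a finite $\delta$-net of the Euclidean unit sphere of $\R^r$. Let $Z_t$ be the smallest $s\ge0$ such that, for all $e$ in the net and all $i$,
\[
|e^\top\Phi^\top u_t|\le\sqrt{2bNs}+C_\delta s\log N,\qquad N|(\Delta'u_t)_i|\le\sqrt{2bN\upsilon(x_i)s}+C_\delta s\log N .
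\]
Under $\Q$, the vector $u_t$ is independent of the labels. Bernstein's inequality \cite[Theorem 2.10]{BLM} states that a sum of independent centred variables, bounded by $K_0$ and with total variance at most $v_0$, exceeds $\sqrt{2v_0s}+K_0s$ in modulus with probability at most $2e^{-s}$. We apply it given $u_t$, and also given $x_i$ for the second family, using the cap on $u_t$. This yields $\Q(Z_t>s)\le C_\delta Ne^{-s}$, and so
\begin{equation}\label{eq:Zmom}
\E_\Q e^{(1-\delta)Z_t}\le C_\delta N .
\end{equation}

W.h.p.\ $\frac1N\sum_i\upsilon(x_i)\le\delta^2$. Then \eqref{eq:signal} gives, w.h.p.\ and simultaneously for all $t$,
\[
|a_t-\bar a_t|\le(\kappa_*+C\delta)\sqrt{2bZ_t}+C_\delta Z_t\frac{\log N}{\sqrt N}+\log N .
\]
In terms of the process $I$ from \eqref{eq:gir},
\begin{equation}\label{eq:Idot}
\dot I_t\le(\rho_*+C\delta)Z_t+C_\delta\big(1+Z_t^2/N\big)\log^2N .
\end{equation}

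We now bound $Z_t$ by $I_t$. Let $\zeta_t=((1-\delta)Z_t-\cL_t)_+$. By \eqref{eq:Zmom}, $\P(\zeta_t>s)\le C_\delta Ne^{-s}$. Hence $\E\zeta_t^2\le C_\delta\log^2N$, and w.h.p.\ $\int_0^T(1+\zeta_t^2)\,dt\le\log^4N$. Next, $\exp(\delta\mathsf m_t-\delta^2I_t)$ is a $\P$-martingale. So with probability at least $1-N^{-\delta}$,
\begin{equation}\label{eq:LI}
\cL_t\le(1+\delta)I_t+\log N\qquad\text{for all }t\le T .
\end{equation}
On these events, $(1-\delta)Z_t\le(1+\delta)I_t+\log N+\zeta_t$. For large $N$, as long as $I_t\le N^{1-\delta}$, inequality \eqref{eq:Idot} becomes
\[
\dot I_t\le(\rho_*+C\delta)I_t+C_\delta(1+\zeta_t^2)\log^2N .
\]
Gronwall's lemma gives $I_t\le C_\delta N^{\tau(\rho_*+C\delta)}\log^6N$. For small $\delta$ this is $o(N^{1-\delta})$. By continuity, $I_T\le N^{1-\delta}$ w.h.p.

Finally, \eqref{eq:expmom} with $\omega=1$ and Markov's inequality show that, w.h.p.\ under $\P$,
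\[
N\|\Delta a_{\bar A}(\hat u)\|^2\le R^2(\cL_T+\log N).
\]
By \eqref{eq:LI}, the right-hand side is $o(N)$ w.h.p. Thus \eqref{eq:stab3} gives $\E\,J(\hat u;A)\le\E\,\Jo(\bar A)+o(1)$, and Proposition~\ref{prop:value} completes Part 1.

\emph{Part 2: above the threshold.}
By Proposition~\ref{prop:value} we only need to construct a policy. Choose $b'<b$ with $\tau>\sigma^2/(b'\kappa_+^2)$, and set
\[
h=b'\kappa_+/\sigma^2,\qquad\varrho=b'\kappa_+^2/(2\sigma^2),\qquad\text{so that}\quad h\kappa_+=2\varrho,\quad h^2\sigma^2=2\varrho b' .
\]
Fix $0<\delta<\kappa_+/2$. Choose $\tau'\in(1/(2\varrho),\tau)$ with $(\varrho-h\delta)\tau'<1/2$, and let $t_1=\tau'\log N$.

Put $\Pi=I-\one\one^\top/N$ and $K=\Pi(M-I)\Pi$. The entries of every positive power of $A$ lie in $[0,1/N]$. Hence $\|K\|_F\le C$ and $\|\Pi(M-I)x\|_\infty\le C\|x\|$. By Lemma~\ref{lem:sample}, $|M\one-m_0\one|=O_\P(1)$, and the largest eigenvalue of $K$ tends to $\kappa_+$ in probability.

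The planner uses the linear feedback
\[
du_t=h\,\Pi(dY_t-u_t\,dt)-\varrho u_t\,dt,\qquad u_0=0,
\]
until the first time $t_*$ at which $\|u_t\|^2=b$. If $t_1$ or the cap is reached first, the policy stops and recommends $0$. For the analysis, let the process run up to $t_1$. It stays orthogonal to $\one$ and solves
\[
du_t=\big((hK-\varrho)u_t+h\theta\,\Pi M\one\big)dt+h\sigma\Pi\,dw_t .
\]

Let $\tilde O$ solve $d\tilde O=-\varrho\tilde O\,dt+h\sigma\,dw$ with $\tilde O_0=0$, and put $O=\Pi\tilde O$. The coordinates of $\tilde O$ are independent Ornstein--Uhlenbeck processes with stationary variance $b'$. Uniformly in $t\le t_1$,
\[
\|O_t\|^2\le b'+o_\P(1),\qquad\|O_t\|_\infty=O_\P(\sqrt{\log N}),\qquad|KO_t|=O_\P(\sqrt{\log N}).
\]
The first bound holds because $\|\tilde O\|^2$ has drift $-2\varrho(\|\tilde O\|^2-b')$ and a martingale part of variance $O(t_1/N)$. The second is a union bound over coordinates and unit time intervals. The third follows from $|KO_t|\le2h\sigma\sup_{s\le t}|Kw_s|$, Doob's inequality and $\|K\|_F\le C$.

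The difference $U=u-O$ solves
\[
\dot U=(hK-\varrho)U+hKO+h\theta\,\Pi M\one,\qquad U_0=0,
\]
and the forcing term has Euclidean norm $O_\P(\sqrt{\log N})$. Let $\Pi_+$ be the spectral projection of $K$ for $(\kappa_+-\delta,\infty)$. On the complementary subspace, the eigenvalues of $hK-\varrho$ are at most $\varrho-h\delta$. Therefore
\[
\sup_{t\le t_1}|(I-\Pi_+)U_t|\le N^{(\varrho-h\delta)\tau'}O_\P(\log^{3/2}N)=o_\P(\sqrt N).
\]

On the other hand, given $A$, the Euclidean coordinate of $u_{t_1}$ along a top eigenvector of $K$ is Gaussian with variance $N^{2\varrho\tau'+o_\P(1)}$. Since $2\varrho\tau'>1$, we have $t_*<t_1$ w.h.p. For $t\le t_*$,
\[
U_t=h\int_0^te^{-\varrho(t-s)}\,\Pi(M-I)(\theta\one+u_s)\,ds
\]
has bounded coordinates. So w.h.p.\ the cap is not reached before $t_*$.

At time $t_*$, these bounds give
\[
\|\Pi_+U_{t_*}\|\ge\sqrt b-\sqrt{b'}-o_\P(1),\qquad\|Ku_{t_*}-K\Pi_+U_{t_*}\|=o_\P(1).
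\]
The planner holds $u_{t_*}$ for the remaining time, which tends to infinity. Subtracting $u_{t_*}$ from the average increment of $Y$ and applying $\Pi$ gives $Ku_{t_*}$ up to an error of norm $o_\P(1)$. After normalization, the result is a unit vector $v\perp\one$ at distance $o_\P(1)$ from the range of $\Pi_+$. Hence
\[
\|Mv\|\ge1+\langle v,Kv\rangle\ge1+\kappa_+-\delta-o_\P(1),\qquad\langle M\one,Mv\rangle=\langle M^2\one,v\rangle=o_\P(1).
\]
The planner recommends $s\one+\sqrt{b-s^2}\,v$, where $s$ attains $\Upsilon(\kappa_+)$ in \eqref{eq:values}. Its welfare is at least $\Jo(W)-C\delta-o_\P(1)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
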